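# How many observations does the rank sub-sampling test need? A sharp $d\log d$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collet (2013) tests independence by pooling the rank vectors of all sub-samples of size $m$ and computing their Kullback–Leibler divergence from the uniform law. In his simulations, up to dimension 6, the sample size needed to detect one dependent pair grows linearly with the dimension $d$. We determine what happens when $d$ is large. With the best choice of $m$, the test has a sharp threshold at $n=\frac12 d\log_2 d$ observations: above it the power tends to one, and below it the power is asymptotically at most the level. Above the threshold, with $m$ proportional to $n$, dependence shifts the statistic by an explicit log-determinant. A fixed $m$ requires exponentially many observations. The $L^2$ version of the statistic has no power when $n=O(d\log d)$.

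**Keywords:** sub-sampling, ranks, independence test, entropy, coin weighing

**AMS classification:** 62G10, 62G09, 62H15, 60C05

## 1. Introduction

Our aim is to decide whether ranks and sub-sampling escape the curse of dimensionality in independence testing.

Collet (2007, 2013) ranks the observations inside each sub-sample of size $m$ and pools the results. This gives a probability $\hat P_n$ on $\{1,\dots,m\}^d$. He hides one dependent pair among $d$ coordinates, and finds that with $n=15d$ the power of the Kullback–Leibler test changes little between $d=2$ and $d=6$. He points out that his theory does not account for this. That theory concerns the $L^2$ distance under independence, with $m$ and $d$ fixed.

There are reasons to doubt that the phenomenon persists. The statistic is a plug-in entropy on $m^d$ cells, and nothing in its definition favours pairs of coordinates. We prove that it does persist, up to a logarithm, provided that $m$ grows with $n$. Let $h(p)=-p\log p-(1-p)\log(1-p)$. The results are as follows.

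- If $m/n\to p\in(0,1)$, the test passes from no power to full power at $n=d\log d/(2h(p))$. No choice of $m$ improves on half-samples, to first order.
- Above this sample size, the fluctuations of the statistic vanish, and a dependence shifts it by a constant that does not depend on $d$ or $p$.
- The choice of divergence matters: the $L^2$ statistic has no power when $n=O(d\log d)$, whatever $m$.
- If $m$ is fixed, $n$ must be exponential in $d$.

The threshold comes from a coin weighing problem contained in the definition of $\hat P_n$. Subsection 4.1 reviews the work on that problem and on other high-dimensional tests. The proofs are in the appendices.

## 2. Description of the test

### 2.1 Notation and principles

We observe independent copies $\mathbf X(1),\dots,\mathbf X(n)$ of $\mathbf X=(X_1,\dots,X_d)$. Only ranks are used, so we take uniform marginals. Fix $k\ge2$ and a copula density $c$ on $[0,1]^k$. Under $\mathbb P_c$, the block $(X_1,\dots,X_k)$ has density $c$, and the other coordinates are independent of it and of each other. The null hypothesis $\mathbb P_0$ is the case $c=1$.

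Let $2\le m\le n$, $N=n-1$ and $M=m-1$. A *marked sub-sample* $(i,S)$ consists of an observation $i$ and a set $S$ of $M$ other observations. There are $\Omega=n\binom NM=m\binom nm$ of them. The rank vector $R(i,S)$, with ranks counted from 0, is
$$R_l(i,S)=\#\{j\in S: X_l(j)<X_l(i)\},\qquad l=1,\dots,d .$$
Given the data, $\hat P_n$ is the law of $R=R(I,S)$ for a uniform $(I,S)$. Collet's two statistics are
$$\hat T=\sum_{\mathbf r}\hat P_n(\mathbf r)\log\big(m^d\hat P_n(\mathbf r)\big)=d\log m-H(R),\qquad T=m^d\sum_{\mathbf r}\big(\hat P_n(\mathbf r)-m^{-d}\big)^2,$$
where $H$ is the Shannon entropy with the data held fixed. Each test rejects above the null quantile of order $1-\alpha$, where $0<\alpha<1$. Randomization at the quantile is allowed.

Two remarks will be used throughout.

- **Collisions.** Call *fibre* a maximal set of marked sub-samples with the same rank vector, and let $F(i,S)$ be the size of the fibre of $(i,S)$. Put $\mathcal D=\sum_{(i,S)}\log F$ and $\mathcal N=\sum_{(i,S)}(F-1)$. Then
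$$\hat T=\log(m^d/\Omega)+\mathcal D/\Omega,\qquad T=m^d(\Omega+\mathcal N)/\Omega^2-1. \tag{1}$$
- **Weighings.** Fix $i$. Let $A$ be the $d\times N$ matrix with entries $a_{lj}=\mathbf 1\{X_l(j)<X_l(i)\}$, $j\neq i$, and let $\xi\in\{0,1\}^N$ be the indicator of $S$. Then $R=A\xi$. Thus each coordinate is one weighing of the set $S$.

For $u\in(0,1)^k$, let $\Sigma(u)$ and $\rho(u)$ be the covariance and correlation matrices of $(\mathbf 1\{X_l<u_l\})_{l\le k}$. We define
$$\delta(c)=-\frac12\int_{[0,1]^k}\log\det\rho(u)\;c(u)\,du\ \in[0,\infty].$$

### 2.2 Examples

In the worked example of Collet (2013), $n=4$, $m=3$, and the fibres have sizes $1,1,1,1,2,3,3$. So $\Omega=12$, $\mathcal N=14$ and $\mathcal D=2\log2+6\log3$.

If $k=2$ and $G$ is the distribution function of $c$, then
$$\delta(c)=-\frac12\int\log\Big(1-\frac{(G(x,y)-xy)^2}{x(1-x)y(1-y)}\Big)\,dG(x,y).$$
This is a weighted, logarithmic relative of the functional of Hoeffding (1948). For $c=1+\theta(1-2x)(1-2y)$ it equals $\theta^2/72+O(\theta^4)$.

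## 3. Theoretical results

**Asymptotic setting.** In the two theorems, $n\to\infty$ and
$$\frac mn\to p\in[0,1],\qquad \frac{d\log n}{n}\to\gamma\in[0,\infty].$$

**Theorem 1.** *Assume that $\gamma<2h(p)$ and $d\ge k+3$. There are numbers $\mu_n$, not depending on $c$, such that*
$$\hat T-\mu_n\longrightarrow\delta(c)\quad\text{in }\mathbb P_c\text{-probability}.$$
*Moreover, $\delta(c)>0$ if and only if some pair among $X_1,\dots,X_k$ is dependent. In that case the power of the test based on $\hat T$ tends to 1.*

**Why is a vanishing shift not enough for a converse?** The test is calibrated on the exact null law. It could therefore exploit a very small shift, if the null fluctuations were smaller still. So we compare the two laws directly.

**Theorem 2.** *(a) If $\gamma>2h(p)$, then*
$$\sup_x\big[\mathbb P_c(\hat T>x)-\mathbb P_0(\hat T>x)\big]\to0.$$
*(b) The same holds for $T$ as soon as $\gamma>0$.*

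*In both cases the power is at most $\alpha+o(1)$.*

**Few sub-samples.** The next bound is not asymptotic.

**Proposition 3.** *Compute $\hat P_n$ from $n_s$ distinct sub-samples, chosen independently of the data. Under $\mathbb P_0$ and under $\mathbb P_c$, all $mn_s$ rank vectors are distinct with probability at least $1-(mn_s)^2(3/4)^{d-k}$. On this event both statistics are constant.*

We always have $mn_s\le n^m$. So for fixed $m$, neither test has power unless $n$ grows exponentially with $d$.

Since $h\le h(1/2)=\log2$, passing to subsequences gives the announced threshold. (Proposition 3 covers bounded $n$.)

**Corollary 4.** *Suppose that some pair is dependent under $c$. Fix $\epsilon>0$ and let $d\to\infty$.*

- *If $n\ge(1+\epsilon)\frac12d\log_2d$ and $m=\lfloor n/2\rfloor$, the power of $\hat T$ tends to 1.*
- *If $n\le(1-\epsilon)\frac12d\log_2d$, the power of $\hat T$ is at most $\alpha+o(1)$ for every sequence $m$.*

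## 4. Use for independence testing

### 4.1 Related work

**Other tests.** The usual high-dimensional tests aggregate low-dimensional statistics explicitly. They use sums over pairs (Leung and Drton 2018), maxima over pairs (Drton, Han and Shi 2020), or sums over subsets of bounded size (Bücher and Pakzad 2022). Maximum-type tests need far fewer than $d$ observations to find one pair. Corollary 4 is therefore a statement about Collet's statistic, and not a minimax bound.

For kernel and distance statistics that treat all coordinates together, Ramdas et al. (2015) show a loss of power with the dimension. Zhu et al. (2020) show that such statistics reduce to componentwise covariances. In Theorem 1 the limit also involves only pairs, but it detects every form of pairwise dependence. We know of no earlier theoretical result on the power of $\hat T$.

**Weighings.** Recovering $\xi$ from $A\xi$ is the coin weighing problem of Erdős and Rényi (1963). With a proportion $p$ of ones, the recovery threshold is $2h(p)n/\log n$ weighings (El Alaoui et al. 2019; Scarlett and Cevher 2017). This is the constant that appears above. Below such thresholds, two solutions are typically uncorrelated (Reeves, Xu and Zadik 2019; Niles-Weed and Zadik 2021). Lemma A.1 is a version of that fact.

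Those results locate the entropy of $A\xi$ to within $o(n)$, whereas our signal is of order 1. The two main steps here are finer.

- Proposition A.4 shows that the conditional entropy has variance tending to zero, all the way up to the threshold.
- Proposition B.2 shows that the number of collisions is governed by a single observation, the one whose ranks are most extreme.

### 4.2 Limits of the results

Theorem 1 concerns the statistic computed from all sub-samples. By Proposition 3, a version based on listing distinct sub-samples needs exponentially many of them. We give no fast algorithm.

The results are asymptotic and do not predict the powers observed for $d\le6$. We do not treat the critical case $\gamma=2h(p)$. When $\gamma<2h(p)$ and the block is pairwise independent, we prove that the shift is zero, but we do not determine the power.

## Appendix A. Proof of Theorem 1

In the appendices, $C$ denotes a positive constant that may change from line to line and does not depend on $n$. We take $n$ large. Here $\gamma<2h(p)$, so $0<p<1$ and $d=O(n/\log n)$.

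Entropies and averages $\langle\cdot\rangle$ are taken over the sub-sample, with the data fixed. The averages $\langle\cdot\rangle$ and the entropies $H_i$ are also conditional on $I=i$. The symbol $\mathbb E$ integrates over everything.

### A.1 Two sub-samples with the same ranks

Fix $i$ and a group of $r$ coordinates, on which $\mathbf X(i)$ equals $u$. Given $u$, the columns of $A$ restricted to this group are i.i.d.; let $\phi$ be their characteristic function. Two sets with $|S\setminus S'|=t$ give the same ranks on the group with probability
$$Q_t(u)=(2\pi)^{-r}\int_{[-\pi,\pi]^r}|\phi(\theta)|^{2t}d\theta .$$
For one coordinate, $|\phi|^2=1-2v(1-\cos\theta)$ with $v=u(1-u)$. Hence $Q_t(u)\le C(1+tv)^{-1/2}$, and
$$\bar Q_t:=\int_0^1Q_t(u)\,du\le\min(2/3,\;Ct^{-1/2}),\qquad t\ge1. \tag{2}$$

Let $W$ be the rank vector on $d'\le d$ independent coordinates. Given the data and $W$, draw $S'$ as an independent copy of $S$, and put $t=|S\setminus S'|$.

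**Lemma A.1.** *For each $\eta>0$, $\ \mathbb P(|t/n-p(1-p)|>\eta)\le Ce^{-n/C}$.*

*Proof.* Let $P$ be the law of $W$ given the data, and put $E(w)=\exp(\|w-Mu\|_1/\sqrt n)$. By Cauchy–Schwarz,
$$\langle P(W)^{-1/2}\rangle=\sum_wP(w)^{1/2}\le\Big(\sum_{w\in\mathbb Z^{d'}}E(w)^{-1}\Big)^{1/2}\langle E(W)\rangle^{1/2}.$$
The sum in parentheses is at most $(C\sqrt n)^{d'}$. Given $u$ and $S$, the coordinates of $W$ are independent binomials, so $\mathbb E\,E(W)\le C^{d'}$. By Markov's inequality, $P(W)\ge n^{-d'/2}e^{-\epsilon n}$ outside an event of probability $C^{d}e^{-\epsilon n/2}$.

The probability that this lower bound holds and that $t=s$ is at most
$$n^{d'/2}e^{\epsilon n}\,\bar Q_s^{\,d'}\,\binom Ms\binom{N-M}s\Big/\binom NM .$$
For $s\le\beta n$ this is at most $\exp\big(n[\gamma/2+\epsilon+2h(\beta)-h(p)+o(1)]\big)$, which is exponentially small for small $\beta$ and $\epsilon$.

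For $s>\beta n$, (2) bounds it by $C^de^{\epsilon n}$ times a hypergeometric probability. When $|s/n-p(1-p)|>\eta$, that probability is exponentially small, at a rate independent of $\epsilon$. Since $d=o(n)$, it remains to take $\epsilon$ small. ∎

Now let $Y$ be the rank vector on a group of coordinates independent of those of $W$. From here on, $u$ and $\phi$ refer to this group, and $\mathbb E_u$ is the expectation given $u$. Let $f_w$ be the law of $Y$ given the data, $I=i$ and $W=w$. The pair $(S,S')$ is independent of the data in the group of $Y$. Therefore
$$\mathbb E_u|\hat f_W(\theta)|^2=\mathbb E_u|\phi(\theta)|^{2t}, \tag{3}$$
and $t$ is independent of $u$.

### A.2 Contribution of the dependent block

In this subsection $Y=(R_1,\dots,R_k)$ and $W=(R_{k+1},\dots,R_d)$. The use of two copies to prove conditional normality follows Diaconis and Freedman (1984).

**Lemma A.2.** *In probability, $H(Y|W,I)-\frac k2\log(2\pi e\,np(1-p))\to-k-\delta(c)$.*

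*Proof.* By Lebesgue's density theorem, for $c$-almost every $u$ all $2^k$ orthants at $u$ have positive mass. Fix such a $u$. Then $\Sigma(u)$ is invertible, and $|\phi|<1$ away from $0$. Laplace's method gives
$$Q_t(u)\sim(4\pi t)^{-k/2}\det\Sigma(u)^{-1/2}.$$

Let $\tilde f$ be the density of $(Y-\langle Y\rangle+U)/\sqrt n$ given the data and $W$, where $U$ is an independent uniform variable on $[0,1]^k$. Let $f_\infty$ be the centred normal density with covariance $p(1-p)\Sigma(u)$. By (3), Parseval's identity and Lemma A.1,
$$\mathbb E_u\|\tilde f\|_2^2=n^{k/2}\,\mathbb E_u Q_t(u)\to\|f_\infty\|_2^2 .$$
Writing $a_j$ for the columns of the block, we have $Y-\langle Y\rangle=\sum_j(\xi_j-M/N)(a_j-u)$. The central limit theorem, applied given $\xi$, yields $\mathbb E_u\int\tilde ff_\infty\to\|f_\infty\|_2^2$. Hence $\mathbb E_u\|\tilde f-f_\infty\|_2^2\to0$. Also $\mathbb E_u\int|x|^2\tilde f\le C$.

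The bound $|y\log y|\le C(y^2+y^{(k+1)/(k+2)})$ and Young's inequality give
$$|\tilde f\log\tilde f|\le C\big(\tilde f^2+(1+|x|)\tilde f+(1+|x|)^{-k-1}\big).$$
The right side converges in $L^1(\mathbb P_u\otimes dx)$. By Vitali's theorem, $\tilde f\log\tilde f$ converges to $f_\infty\log f_\infty$ in the same sense. Put
$$E_i=H_i(Y|W)-\tfrac k2\log n=-\Big\langle\int\tilde f\log\tilde f\Big\rangle,\qquad \zeta(u)=\tfrac12\log\det\big(2\pi e\,p(1-p)\Sigma(u)\big).$$
We have shown that $\mathbb E_u|E_i-\zeta(u)|\to0$.

To integrate over $u$ we need bounds that are uniform in $u$. The maximum entropy inequality gives $E_i\le C$. For a lower bound, let $q_e$ be the probability that two independent columns differ by $e\in\{0,\pm1\}^k$. Then
$$2\Sigma=\sum_eq_e\,ee^\top,\qquad|\phi|^2=1-\sum_eq_e(1-\cos\theta\cdot e).$$
By the Cauchy–Binet formula, there are linearly independent $e_1,\dots,e_k$ with $\prod_jq_{e_j}\ge\det\Sigma/C$. The map $\theta\mapsto(\theta\cdot e_j)_j$ preserves the uniform measure on the torus. So $Q_t(u)\le Ct^{-k/2}\det\Sigma(u)^{-1/2}$. Since $\int\tilde f\log\tilde f\le\log\|\tilde f\|_2^2$, we obtain
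$$\mathbb E_uE_i^-\le\log\big(1+\mathbb E_u\|\tilde f\|_2^2\big)\le C+\tfrac12|\log\det\Sigma(u)|.$$

Finally, $\frac12\int\log\det\Sigma\;c=-k-\delta(c)$. If $\delta(c)<\infty$, dominated convergence gives $\mathbb E|E_i-\zeta(u)|\to0$. We then average over $i$ and apply the law of large numbers to $\zeta$. If $\delta(c)=\infty$, we argue in the same way with the bounded variables $\max(E_i,-L)$, and let $L\to\infty$. ∎

**Lemma A.3.** *If $W$ has at least three coordinates, then $\mathbb EH(I|W)\to0$.*

*Proof.* Choose three coordinates. With probability $1-O(1/n)$, we have $|W_l-MX_l(I)|\le\sqrt n\log n$ in all three. The probability that another observation lies within $2\sqrt n\log n/M$ of $\mathbf X(I)$ in all three is $O(n^{-1/2}\log^3n)$. So $I$ can be recovered from $W$ and the data with an error probability of this order. Fano's inequality concludes. ∎

### A.3 Fluctuations of the independent coordinates

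**Proposition A.4.** *If $V$ is the rank vector on at most $d$ independent coordinates, then*
$$\operatorname{Var}H(V|I)\le C\,d\sqrt{\log n}/n .$$

*Proof.* We apply the Efron–Stein inequality to the variables $X_l(j)$. Single out one coordinate and write $V=(W,Y)$, with $Y$ scalar. Let $D_{ij}$ be the change in $H_i(Y|W)$ when this coordinate of observation $j$ is redrawn. It suffices to prove
$$\sum_j\mathbb E\Big(\frac1n\sum_iD_{ij}\Big)_+^2\le C\sqrt{\log n}/n. \tag{4}$$

*Step 1: the terms $i=j$.* Define $E_i$ and $\tilde f$ as in Lemma A.2, for this single coordinate. Then $E_i\le C$. Since $(\log^+x)^2\le x$, we also have
$$\mathbb E(E_i^-)^2\le\mathbb E\|\tilde f\|_2^2=\sqrt n\,\mathbb E\bar Q_t\le C.$$
So $\mathbb ED_{jj}^2\le C$, and these terms contribute $O(1/n)$ to (4).

*Step 2: a pointwise inequality.* We need a discrete form of Glaeser's inequality. The use of a maximal function in such inequalities is due to Maz'ya and Shaposhnikova. For a probability $f$ on $\mathbb Z$, let $f''$ be its centred second difference, and put
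$$\mathcal M(y)=\sup_{r\ge1}\frac1r\sum_{|x-y|\le r}|f''(x)|.$$
The Hardy–Littlewood inequality gives $\|\mathcal M\|_2\le C\|f''\|_2$.

Let $\Delta$ be either $f(y+1)-f(y)$ or $f(y)-f(y-1)$. Every increment of $f$ between $y-r$ and $y+r$ is within $r\mathcal M(y)$ of $\Delta$. Hence
$$0\le f(y\pm r)\le f(y)\pm r\Delta+r^2\mathcal M(y).$$
Taking $r=1+\lfloor\sqrt{f(y)/\mathcal M(y)}\rfloor$ gives
$$\Delta^2\le8f(y)\mathcal M(y)+2\mathcal M(y)^2. \tag{5}$$

*Step 3: a regularized score.* Fix $i$. Let $L=4\sqrt{n\log n}$. Let $J$ and $J^+$ be the sets of integers within $L$ and $L+1$ of $Mu$. Define
$$B_w=\sqrt L\,\|f_w''\|_2,\qquad g_w=f_w+\frac{B_w}L\mathbf 1_{J^+}+n^{-10}\mathbf 1_{[-2n,2n]},\qquad s_\pm(w,y)=\log\frac{g_w(y)}{g_w(y\pm1)} .$$
For $y\in J$, put $y'=y\pm1$ and $\Delta=f_w(y)-f_w(y')=g_w(y)-g_w(y')$. Applying (5) at $y'$ gives
$$\sum_{y\in J}\frac{\Delta^2}{g_w(y')}\le\sum_{J^+}\Big(8\mathcal M+\frac{2L\mathcal M^2}{B_w}\Big)\le CB_w .$$
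Put $e=B_w/L+n^{-10}$, so that $e\le g_w(y')$. The inequalities $\log^2(x/x')\le(x-x')^2/(xx')$ and $\log x\le x-1$ give
$$f_w(y)s_\pm^2\le\frac{\Delta^2}{g_w(y')},\qquad f_w(y)s_\pm\le\Delta+\frac{\Delta^2-\Delta e}{g_w(y')}\le\Delta+\frac{3\Delta^2}{2g_w(y')}+\frac e2 .$$
The sum of $\Delta$ over $J$ telescopes, and is at most the value of $f_w$ at an endpoint of $J$. For $y\in[0,M]$ outside $J$, we have $|s_\pm|\le C\log n$.

Let $\tau=\langle\mathbf 1\{|Y-Mu|>L-1\}\rangle$, and write $s_\pm$ for $s_\pm(W,Y)$. We conclude that
$$\max\Big(\langle s_\pm^2\rangle,\ \langle s_\pm\rangle,\ \Big\langle\log\sum_yg_W(y)\Big\rangle\Big)\le\Theta:=C\big(\langle B_W\rangle+\tau\log^2n+n^{-9}\big). \tag{6}$$

Put $\bar v=u(1-u)+1/n$. By (3) and Lemma A.1,
$$\mathbb E_u\|f_W''\|_2^2\le\mathbb E_u\int_{-\pi}^\pi\theta^4|\phi|^{2t}d\theta\le C(n\bar v)^{-5/2}.$$
Hoeffding's inequality gives $\mathbb E_u\tau\le n^{-20}$. Hence
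$$\mathbb E_u\Theta^2\le C\sqrt{\log n}\;n^{-2}\bar v^{-5/2}. \tag{7}$$

*Step 4: the terms $i\ne j$.* Let $a$ be the row of $A$ that defines $Y$. Redrawing observation $j$ either leaves $a$ unchanged or flips $a_j$. A flip replaces $Y$ by $Y\pm\xi_j$. Gibbs' inequality and $g_w\ge f_w$ give
$$H_i(Y\pm\xi_j|W)\le-\langle\log g_W(Y\pm\xi_j)\rangle+\Theta,\qquad H_i(Y|W)\ge-\langle\log g_W(Y)\rangle .$$
So, after a flip,
$$D_{ij}\le\langle\xi_js_\pm\rangle+\Theta\le|\operatorname{Cov}(\xi_j,s_\pm)|+2\Theta,$$
where the covariance is taken under $\langle\cdot\rangle$. The covariance matrix of $\xi$ has operator norm at most 1. Therefore $\sum_j\operatorname{Cov}(\xi_j,s_\pm)^2\le\langle s_\pm^2\rangle\le\Theta$.

The flip probabilities add up to $\Lambda=\sum_j[a_j(1-u)+(1-a_j)u]$. Given $u$, Chernoff's bound gives $\Lambda\le C(n\bar v+\log n)$ with probability at least $1-n^{-10}$. We always have $\Lambda\Theta^2\le Cn^2$. With (7), this yields
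$$\sum_{j\ne i}\mathbb E_u(D_{ij})_+^2\le C\,\mathbb E_u(\Theta+\Lambda\Theta^2)\le C\sqrt{\log n}\Big(\frac{\bar v^{-3/2}}n+\frac{\bar v^{-5/2}\log n}{n^2}\Big). \tag{8}$$

*Step 5: averaging over $i$.* Write $\bar v_i$ for the value of $\bar v$ at observation $i$. By Cauchy–Schwarz,
$$\Big(\frac1n\sum_{i\ne j}(D_{ij})_+\Big)^2\le\Big(\frac1n\sum_i\bar v_i^{-2/3}\Big)\Big(\frac1n\sum_{i\ne j}\bar v_i^{2/3}(D_{ij})_+^2\Big).$$
The first factor is an average of i.i.d. variables in $[0,n^{2/3}]$ with bounded mean. It exceeds a large constant with probability at most $e^{-n^{1/3}}$. This event is negligible because $|D_{ij}|\le\log n$. Now sum over $j$ and use (8), together with
$$\int_0^1\bar v^{-5/6}du\le C,\qquad\int_0^1\bar v^{-11/6}du\le Cn^{5/6}.$$
This proves (4). ∎

### A.4 End of the proof

Take $Y$ and $W$ as in A.2. The chain rule gives
$$H(R)=\log n+H(W|I)+H(Y|W,I)-H(I|R),\qquad 0\le H(I|R)\le H(I|W).$$
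By Proposition A.4, $\operatorname{Var}H(W|I)=O((\log n)^{-1/2})$. Lemmas A.2 and A.3 then give the convergence, with
$$\mu_n=d\log m-\log n-\mathbb EH(W|I)-\tfrac k2\log(2\pi e\,np(1-p))+k .$$

By Hadamard's inequality, $\delta(c)=0$ if and only if $\rho(u)$ is the identity for $c$-almost every $u$. Pairwise independence implies this.

Conversely, suppose that $\delta(c)=0$, and take a pair with density $c_2$ and distribution function $G$. Then $G(x,y)-xy=0$ almost everywhere on $\{c_2>0\}$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this in $x$ and then in $y$ gives $c_2=1$ almost everywhere on $\{c_2>0\}$. So this set has full measure, and the pair is independent.

The convergence for $c=1$ shows that the critical value is $\mu_n+o(1)$. The statement on the power follows. ∎

## Appendix B. Proofs of Proposition 3 and Theorem 2

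### B.1 Proposition 3

Consider two distinct marked sub-samples and one of the last $d-k$ coordinates. If they have the same mark, their ranks agree with probability at most $2/3$, by (2).

Suppose that the marks are $i\ne i'$, and fix everything except $X_l(i)$. Then $R_l(i,S)$ is non-decreasing in $X_l(i)$, and $R_l(i',S')$ is non-increasing. So they can agree on only one of the $m$ spacings defined by $S$. The probability of agreement is at most the expected largest spacing, which is
$$\frac1m\sum_{j=1}^m\frac1j\le\min\Big(\frac34,\frac{1+\log m}m\Big). \tag{9}$$
Independence of these coordinates and a union bound over pairs prove the proposition. ∎

### B.2 Theorem 2: reductions

We write w.h.p. for "with probability tending to 1". A prime on $\mathcal N$ or $Z$ means that it is computed from the last $d-k$ coordinates only.

We have $0\le\mathcal D\le\mathcal N\le\mathcal N'$, and the law of $\mathcal N'$ does not depend on $c$. By (1), parts (a) and (b) follow respectively from
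$$\sup_x\mathbb P_0(\mathcal D\le x<\mathcal N')\to0,\qquad\sup_x\mathbb P_0(\mathcal N\le x<\mathcal N')\to0. \tag{10}$$
Left limits in $x$ give the same conclusions for non-strict tails, and hence for randomized tests. From now on we work under $\mathbb P_0$.

Let $\mathcal Z_t$ be the set of $z\in\{0,\pm1\}^N$ with $t$ entries $+1$ and $t$ entries $-1$. Let $Z_{it}$ be the number of $z\in\mathcal Z_t$ with $Az=0$, where $A$ is the matrix of observation $i$. With $t_1=\min(M,N-M)$,
$$\mathcal N=\mathcal N_\times+\sum_i\sum_{t=1}^{t_1}\binom{N-2t}{M-t}Z_{it}, \tag{11}$$
where $\mathcal N_\times$ counts the colliding ordered pairs with different marks.

By (2), $\mathbb EZ'_{it}\le n^{2\sqrt n}(2/3)^{d-k}$ for $1\le t\le\sqrt n$. For $\sqrt n<t\le\epsilon N$ with $\epsilon\le1/2$, it gives $\mathbb EZ'_{it}\le e^{2h(\epsilon)N}(Cn^{-1/4})^{d-k}$. Thus, if $8h(\epsilon)<\gamma$,
$$\text{w.h.p. }Z'_{it}=0\text{ for all }i\text{ and all }1\le t\le\epsilon N. \tag{12}$$

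If $\gamma=\infty$ or $p\in\{0,1\}$, then (12) covers all $t\le t_1$. In these cases (9) also gives $\mathbb E\mathcal N'_\times\to0$: use the bound $3/4$ when $m\le\sqrt n$, and $n^{-1/3}$ otherwise. So $\mathcal N'=0$ w.h.p., and (10) holds.

We may therefore assume $0<p<1$ and $0<\gamma<\infty$. Fix $\epsilon<\min(p(1-p),1/5)$ with $8h(\epsilon)<\gamma$. By (9),
$$\mathbb E\mathcal N'_\times\le e^{(2h(p)-\gamma)n+o(n)}. \tag{13}$$

### B.3 The most extreme observation

Let $K_{il}\in\{0,\dots,N\}$ be the rank of $X_l(i)$ in the whole sample, and let $K_i=(K_{il})_l$. Given $K_i$, the rows of $A$ are independent, and row $l$ is uniform among the 0/1 vectors with $K_{il}$ ones. Define
$$b(K)=1+\min(K,N-K),\qquad\chi(K)=\frac12\log\frac{N^2}{(K+1)(N-K+1)} .$$
Then $0\le\chi\le\log n$, and $e^\chi$ is within constant factors of $\sqrt{n/b}$. Put
$$b_{il}=b(K_{il}),\qquad\kappa_i=\sum_l\chi(K_{il}),\qquad\kappa^*=\max_i\kappa_i,\qquad w=n^{1/3}.$$

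For fixed $i$, the $K_{il}$ are independent and uniform. Hence $\mathbb Ee^{\kappa_i}\le C^d$, and $\mathbb E\exp(\sum_l1/b_{il})\le\exp(Cd\log n/n)\le C$. By Markov's and Hoeffding's inequalities, w.h.p. every $i$ satisfies
$$\kappa_i\le Cd,\qquad\sum_l1/b_{il}\le3\log n,\qquad\#\{l:b_{il}\ge N/4\}\ge d/4. \tag{14}$$

**Lemma B.1.** *For each constant $L\ge1$ there are numbers $s_L=s_L(n)$ such that:*

1. *$n\,\mathbb P(\kappa_1\ge s_L)\to L$ and $\mathbb P(\kappa^*<s_L)\le e^{-L}+o(1)$;*
2. *$\mathbb P(K_{1l}=K\mid\kappa_1\ge s_L)\le2/n$ for all $l$ and $K$.*

*Moreover, $\sup_s\mathbb P(s\le\kappa^*\le s+2w)\to0$.*

*Proof.* The variable $\kappa_1$ is a sum of $d$ i.i.d. terms. Their variance is bounded below and their exponential moment is bounded above, uniformly in $n$. Under these conditions Cramér's theorem holds uniformly (Chen, Fang and Shao 2013, Proposition 4.6):
$$\mathbb P\big(\kappa_1\ge\mathbb E\kappa_1+x\sqrt{\operatorname{Var}\kappa_1}\big)=(1-\Phi(x))\big(1+O((1+x^3)/\sqrt d)\big),\qquad0\le x\le d^{1/6}/C,$$
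where $\Phi$ is the standard normal distribution function. Let $s_L$ correspond to $1-\Phi(x)=L/n$. We have $w\sqrt{\log n/d}\to0$. So for $1\le x\le2\sqrt{\log n}$, moving the level by $O(w)$ multiplies the tail by $1+o(1)$.

Permutation distributions are negatively associated, and this property is preserved by independent sums (Joag-Dev and Proschan 1983). Hence $\mathbb P(\kappa^*<s_L)\le\mathbb P(\kappa_1<s_L)^n$, which gives item 1.

The probability in item 2 is at most $n^{-1}\mathbb P(\kappa_1\ge s_L-\log n)/\mathbb P(\kappa_1\ge s_L)=(1+o(1))/n$.

For the last claim, if $s+2w<s_L$, the probability is at most $e^{-L}+o(1)$. Otherwise it is at most $n\,\mathbb P(s\le\kappa_1\le s+2w)$. This is $o(1)$ by the ratio estimate when $x\le2\sqrt{\log n}$, and by the tail estimate beyond. Let $L\to\infty$. ∎

### B.4 Counting the collisions

Let $\mathcal T$ be the set of integers $t$ with $\epsilon N\le t\le\min(t_1,2N/5)$. Put $\psi(t)=\log|\mathcal Z_t|-\frac d2\log(4\pi t)$ and
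$$\Psi(x)=\max\Big\{\binom{N-2t}{M-t}e^{\psi(t)+x}:\ t\in\mathcal T,\ \psi(t)+x\ge0\Big\},$$
with $\max\emptyset=0$. This function is deterministic, and $\Psi(x+y)\ge e^y\Psi(x)$ for $y\ge0$.

**Proposition B.2.** *W.h.p., $\ e^{w/2}\Psi(\kappa^*-w)\le\mathcal N\le\mathcal N'\le\Psi(\kappa^*+w)$.*

*Proof.* Let $a$ be a uniform row with $K$ ones, and write $b=b(K)$. Put $q_t(K)=\mathbb P(a\cdot z=0)$ for $z\in\mathcal Z_t$. Lemma C.2 with $r=1$ gives
$$\log q_t(K)=-\tfrac12\log(4\pi t)+\chi(K)+O(1/b),\qquad t\in\mathcal T. \tag{15}$$
For bounded $b$, this only says that $q_t(K)\ge1/C$. That is true because $z$ sums to zero and has at least $N/5$ zero entries. Under (14) it follows that
$$\log\mathbb E(Z_{it}|K_i)=\psi(t)+\kappa_i+O(\log n),\qquad t\in\mathcal T. \tag{16}$$
The same holds for $Z'_{it}$, since removing $k$ rows changes the logarithm by $O(\log n)$.

*Upper bound.* If $2N/5<t\le t_1$, we compare $t$ with $t_0=\lfloor N/3\rfloor\in\mathcal T$. We have $|\mathcal Z_t|\le e^{-n/C}|\mathcal Z_{t_0}|$, and $q_t(K)\le Cb^{-1/2}$ by Lemma C.1. Hence $\mathbb E(Z'_{it}|K_i)\le e^{\psi(t_0)+\kappa_i}$. The binomial weight in (11) is also smaller at $t$ than at $t_0$.

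By Markov's inequality, w.h.p. $Z'_{it}\le n^3\,\mathbb E(Z'_{it}|K_i)$ for all $i$ and $t$. A non-zero $Z'_{it}$ is at least 1. With (12) and (16), every term of the double sum for $\mathcal N'$ is then at most $\Psi(\kappa^*+w/2)$. So this sum is at most $\frac12\Psi(\kappa^*+w)$.

It remains to bound $\mathcal N'_\times$. If $\gamma>2h(p)$, it vanishes w.h.p. by (13). Otherwise take $t=\lfloor p(1-p)N\rfloor\in\mathcal T$. Then
$$|\mathcal Z_t|\binom{N-2t}{M-t}=\binom NM\binom Mt\binom{N-M}t=e^{2h(p)n+o(n)},\qquad\binom{N-2t}{M-t}\le\binom NM\Big/\binom{2t}t .$$
Hence $\psi(t)>0$ and $\Psi(0)\ge e^{(2h(p)-\gamma/2)n+o(n)}$. By (13), w.h.p. $\mathcal N'_\times\le\frac12\Psi(0)\le\frac12\Psi(\kappa^*+w)$.

*Lower bound.* Condition on a value of $K_i$ that satisfies (14) and $\Psi(\kappa_i-w)>0$. Let $t$ attain the maximum in $\Psi(\kappa_i-w)$, and put $Z=Z_{it}$. By (16), $\mathbb EZ\ge e^{w/2}$. Also by (16), the event $Z\ge\frac12\mathbb EZ$ implies $\mathcal N\ge e^{w/2}\Psi(\kappa_i-w)$. We bound
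$$\mathbb EZ^2=\sum_{z,z'\in\mathcal Z_t}\prod_lq(z,z';K_{il}),\qquad q(z,z';K)=\mathbb P(a\cdot z=a\cdot z'=0).$$

Let $s$ be the Hamming distance from $z'$ to $\{z,-z\}$. We first show that
$$q(z,z';K)\le C\,q_t(K)\,(1+sb/N)^{-1/2}. \tag{17}$$
For $x\in\{0,\pm1\}$, let $f(x)$ be a most frequent value of $z'_j$ on $\{j:z_j=x\}$. Each vector $(1,x,f(x))$ occurs at least $\epsilon N/3$ times among the $(1,z_j,z'_j)$. If these three vectors are linearly independent, apply Lemma C.1 to them.

Otherwise $f$ is constant or $f(x)=\pm x$, so $z'_j\ne f(z_j)$ for at least $\epsilon s$ indices. Some vector outside their plane then occurs at least $\epsilon s/6$ times. Apply Lemma C.1 to it and to two of the three vectors. In both cases (17) follows, because $q_t(K)\ge b^{-1/2}/C$ by (15). The case $s=0$ is trivial.

Let $\nu$ be the empirical law of the $(z_j,z'_j)$, and let $\nu_0$ be the product of its marginals. For independent uniform $z$ and $z'$, Hoeffding's inequality for sampling without replacement gives
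$$\mathbb P(\|\nu-\nu_0\|_\infty>x)\le18e^{-2Nx^2}. \tag{18}$$
Fix $\beta\in(0,1/2)$ with $h(\beta)+\beta\log2<\gamma/32$, and fix $0<\eta<\epsilon^2/2$. Every pair belongs to at least one of the following three classes.

*(i) Pairs with $s\le\beta N$.* For $s\le n^{1/4}$, we use $q\le q_t$ on every row. For larger $s$, we use (17) on the rows with $b\ge N/4$, and $q\le q_t$ on the others. The contribution to $\mathbb EZ^2$ is at most
$$\mathbb EZ\cdot\Big[2(3N)^{n^{1/4}}+2e^{(h(\beta)+\beta\log2)N}(Cn^{-1/8})^{d/4}\Big]=e^{o(w)}\,\mathbb EZ=o\big((\mathbb EZ)^2\big).$$

*(ii) Pairs with $s>\beta N$ and $\|\nu-\nu_0\|_\infty>\eta$.* Here $q\le Cq_t^2$, by (15) and (17). By (18), the contribution is at most $18\,C^de^{-2N\eta^2}(\mathbb EZ)^2=o((\mathbb EZ)^2)$.

*(iii) Pairs with $\|\nu-\nu_0\|_\infty\le\eta$.* Put $\omega=z\cdot z'/(2t)$, so that $|\omega|\le2\|\nu-\nu_0\|_\infty/\epsilon\le1/2$. In the notation of Lemma C.2,
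$$q(z,z';K)=\frac{(1-\omega^2)^{-1/2}}{4\pi tv}\Big(1+\frac{\Gamma(\nu_0,u)}\lambda+O\Big(\frac\eta\lambda+\lambda^{-3/2}\Big)\Big).$$
The term $\Gamma/\lambda$ cannot be neglected, because $\sum_l1/b_{il}$ is typically of order 1. It cancels for the following reason. By symmetry, the average of $q(z,z';K)$ over *all* pairs is exactly $q_t(K)^2$. Keep only class (iii) in this average and use (18). This gives
$$q_t(K)^2\ge\frac1{4\pi tv}\Big(1+\frac{\Gamma(\nu_0,u)}\lambda-C\Big(\frac\eta\lambda+\lambda^{-3/2}\Big)\Big).$$
Dividing, we obtain
$$q(z,z';K)\le q_t(K)^2\exp\big(\omega^2+C\eta/b+Cb^{-3/2}\big),$$
with $C$ independent of $\eta$. For bounded $b$, this inequality follows directly from $q_t\ge1/C$. By (18) and $d=o(n)$, the average of $e^{d\omega^2}$ over all pairs tends to 1.

Put $U_i=\sum_l(\eta/b_{il}+b_{il}^{-3/2})$. The three classes together give $\mathbb EZ^2/(\mathbb EZ)^2\le(1+o(1))e^{CU_i}+o(1)$. Chebyshev's inequality then gives, uniformly in the values of $K_i$ considered,
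$$\mathbb P\big(Z<\tfrac12\mathbb EZ\ \big|\ K_i\big)\le CU_i+o(1).$$
By item 2 of Lemma B.1, $\mathbb E(U_i|\kappa_i\ge s_L)\le Cd(\eta\log n+1)/n\le C\eta+o(1)$.

Take a union bound over the indices with $\kappa_i\ge s_L$. The lower bound of the proposition fails with probability at most $e^{-L}+CL\eta+o(1)$. Let $n\to\infty$, then $\eta\to0$, then $L\to\infty$. ∎

### B.5 End of the proof

**Lemma B.3.** *If $\gamma>2h(p)$, then w.h.p. all fibres have size at most $C$.*

*Proof.* Choose $r$ with $(r+1)h(p)<r\gamma/2$. By (12) and (13), w.h.p. the members of each fibre have the same mark, and their sets are more than $2\epsilon N$ apart in Hamming distance.

Suppose that a fibre has more than $2^{2^r}$ members. We can choose $\xi^0,\dots,\xi^r$ in it successively, so that $\xi^j$ is at distance at least $\epsilon N$ from every union of atoms of the partition generated by $\xi^0,\dots,\xi^{j-1}$. Indeed, there are at most $2^{2^r}$ such unions, and each excludes at most one member. Then $\xi^j$ splits some atom into two parts, each of size at least $\epsilon2^{-r}N$.

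Call a pattern in $\{0,1\}^{r+1}$ *frequent* if it occurs at least $\epsilon4^{-r}N$ times as a column of $(\xi^0,\dots,\xi^r)$. For each $j\ge1$, two frequent patterns agree before position $j$ and differ at position $j$. So the corresponding columns of $(1,\xi^1-\xi^0,\dots,\xi^r-\xi^0)$ span $\mathbb R^{r+1}$. By Lemma C.1, a row gives the same value on all the $\xi^j$ with probability at most $Cb^{-r/2}$.

Given a value of $K_i$ that satisfies (14), the expected number of such tuples lying in one fibre is therefore at most
$$\binom NM^{r+1}C^dn^{-rd/2}e^{r\kappa_i}=\exp\big(n[(r+1)h(p)-r\gamma/2+o(1)]\big).$$
A union bound over $i$ concludes. ∎

We have $\log F\ge(F-1)/F$. So when $\gamma>2h(p)$, Lemma B.3 and Proposition B.2 give w.h.p. $\mathcal D\ge\mathcal N/C\ge\Psi(\kappa^*-w)$.

Thus, outside an event of probability $o(1)$ that does not depend on $x$, the relevant event in (10) implies
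$$\Psi(\kappa^*-w)\le x<\Psi(\kappa^*+w).$$
Since $\Psi$ is non-decreasing, this confines $\kappa^*$ to a deterministic interval of length at most $2w$. Lemma B.1 now gives (10). ∎

## Appendix C. Tools for the proof of Theorem 2

Let $a$ be uniform among the vectors of $\{0,1\}^N$ with $K$ ones. Put $u=K/N$, $v=u(1-u)$, $\lambda=Nv$ and $b=b(K)$. Then $1+\lambda$ and $b$ are within constant factors of each other. Let $z^1,\dots,z^r\in\{0,\pm1\}^N$, with $r$ fixed, and put $x_j=(1,z_j^1,\dots,z_j^r)$.

In both proofs, we view $a$ as a vector of i.i.d. Bernoulli($u$) variables conditioned on having sum $K$.

**Lemma C.1.** *Suppose that $r+1$ linearly independent vectors occur among the $x_j$, with multiplicities $n_0,\dots,n_r$. Then*
$$\mathbb P(a\cdot z^1=\dots=a\cdot z^r=0)\le Cb^{1/2}\prod_{i=0}^r(1+n_ib/N)^{-1/2}.$$

*Proof.* In the Bernoulli model, fix the entries outside these $r+1$ groups. The equation $\sum_ja_jx_j=(K,0,\dots,0)$ then determines the $r+1$ group sums. These are independent binomials, whose atoms are at most $C(1+n_iv)^{-1/2}$. Divide by the probability that the total is $K$, which is at least $(1+\lambda)^{-1/2}/C$. ∎

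**Lemma C.2.** *Suppose that $0<K<N$ and that each $z^i$ sums to zero. Let $\nu$ be the empirical law of the $(z^1_j,\dots,z^r_j)$, and let $V_\nu$ be its covariance matrix. Suppose that $\nu$ gives mass at least $\epsilon'>0$ to each point of $\{0,\pm1\}^r$. Then*
$$\mathbb P(a\cdot z^1=\dots=a\cdot z^r=0)=\frac{1+\Gamma(\nu,u)/\lambda+O(\lambda^{-3/2})}{(2\pi\lambda)^{r/2}\sqrt{\det V_\nu}},$$
*where $\Gamma$ is bounded and Lipschitz in $\nu$. All constants depend only on $r$ and $\epsilon'$.*

*Proof.* We may assume that $\lambda$ is large. In the Bernoulli model, $(K,0,\dots,0)$ is the mean of $\sum_ja_jx_j$. Its probability is
$$(2\pi)^{-r-1}\int_{[-\pi,\pi]^{r+1}}\prod_j\phi_0(\theta\cdot x_j)\,d\theta,\qquad\phi_0(s)=\mathbb Ee^{\mathrm is(a_1-u)}.$$
We have $|\phi_0(s)|\le e^{-v(1-\cos s)}$. The $x_j$ include a basis of $\mathbb Z^{r+1}$, each vector of which occurs at least $\epsilon'N$ times. So the integrand is at most $e^{-\lambda|\theta|^2/C}$ in modulus.

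We may therefore restrict to $\theta=y/\sqrt\lambda$ with $|y|\le\lambda^{1/10}$. There, uniformly in $u$, the logarithm of the integrand is
$$-\frac{m_2(y)}2-\frac{\mathrm i(1-2u)m_3(y)}{6\sqrt\lambda}+\frac{(1-6v)m_4(y)}{24\lambda}+O\big(|y|^5\lambda^{-3/2}\big),\qquad m_q(y)=\frac1N\sum_j(y\cdot x_j)^q .$$
The quadratic form $m_2$ has matrix $\operatorname{diag}(1,V_\nu)$, which is uniformly positive definite.

Expand the exponential and integrate. The term of order $\lambda^{-1/2}$ is odd in $y$ and vanishes. The term of order $\lambda^{-1}$ is a Gaussian integral of a polynomial whose coefficients are polynomials in $(\nu,u)$. It is thus bounded and Lipschitz in $\nu$. The relative remainder is $O(\lambda^{-3/2})$.

The same expansion with $r=0$ gives the probability that the total is $K$. Dividing the two expansions proves the lemma. ∎
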